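\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rm}{R^{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sort}{\mathcal{S}}
\DeclareMathOperator{\med}{med}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Exact Optimality of a Parametric Cost Function Approximation: Two parameters per period for storage with rolling forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With rolling forecasts, the state of an energy storage problem contains the entire forecast. Ghadimi and Powell proposed to avoid this state by solving a deterministic lookahead model whose forecast is distorted by tuned parameters. We prove that a policy of this kind can be exactly optimal. For every battery, every price and load curve, and almost every initial forecast, there is an explicit positive error level below which two forecast shifts per period make the lookahead optimal among all nonanticipative policies. Under a simple condition on the data, one shift suffices. For Gaussian revisions the optimality gap is exponentially small, whereas the untuned lookahead and dynamic programming with a fixed forecast can lose at first order. The shifts can be tuned to global optimality, within any accuracy $\varepsilon$, from $O(\varepsilon^{-2})$ simulated forecast paths. We also treat arbitrarily large errors at long lead times. Some restriction on the initial forecast is necessary: without one, finding the optimal decision for a single battery is PSPACE-hard, however small the errors are.
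\end{abstract}

\section{Introduction}

The operator of a battery next to a wind farm receives a new forecast of the coming day every few minutes. An optimal policy must anticipate these revisions, because it may pay to wait for them. The whole forecast therefore belongs to the state, and a problem with one physical dimension acquires one more for each period ahead.

Ghadimi and Powell \cite{GP} proposed a way around this difficulty. They keep the deterministic linear program used in practice, distort its wind forecast, and tune the distortion in a simulator where forecasts evolve. The result is called a parametric cost function approximation (CFA); see also \cite{PP,PG}. Their experiments show gains over the untuned program, and their theory bounds the effort needed to reach a stationary point of a smoothed tuning objective. This leaves open the main question about the approach: how does the tuned policy compare with the optimal one?

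We show that, for almost every initial forecast and small enough errors, the two coincide. The optimal policy does depend on the entire forecast. However, the deterministic linear program computes that dependence exactly, and the remaining correction is a constant that can be found offline.

Earlier work falls into three groups. The first concerns inventories with evolving forecasts. There the optimal base-stock level is a function of the forecast \cite{IZ}, and bounds \cite{LSR}, constant-factor approximations \cite{LPRS} and heavy-traffic analyses \cite{TW} are available. Offsets to a wind forecast are studied in a related scheduling model in \cite{GTL}.

The second group, which is the closest to our result, concerns a single delivery date. For the multi-order newsvendor \cite{WAK} and for risk limiting dispatch \cite{RBVW}, the optimal threshold is the current forecast plus a constant. Qin, Su and Rajagopal \cite{QSR} add storage to the latter model and point out that its thresholds can then no longer be precomputed in general. We obtain a forecast-independent correction for a battery with capacity and rate limits, conversion losses and any number of cycles.

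The third group concerns small noise. For smooth unconstrained problems, the untuned lookahead loses only at fourth order \cite{MBLD}. For restless bandits, policies based on a linear program have exponentially small gaps under a nondegeneracy condition \cite{GGY}. When it fails, they can lose order $\sqrt n$ in a system of size $n$, and Yan, Wang and Ying \cite{YWY} reduce this to $\tilde O(1)$ by solving a multistage Gaussian program. In our model the untuned loss can also be of order $\sqrt n$. Tuning alone reduces it to $e^{-\Omega(n)}$.

Our contributions are as follows. First, we prove exact optimality of the CFA (Theorem~\ref{th:main}), and extend the analysis to Gaussian revisions, large errors at long lead times and several devices. Second, we show that the tuning objective has connected sublevel sets, and give an algorithm with a finite-sample bound on the gap to the optimal policy (Theorem~\ref{th:tune}). Third, we prove that the problem is PSPACE-hard if all initial forecasts are allowed (Theorem~\ref{th:hard}). As in \cite{GP}, prices and loads are known. Our parameters vary with the decision time, unlike the stationary tables tested there. We make no optimality claim when the errors at short lead times are large.

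Sections~\ref{s:fc} and~\ref{s:model} set up the forecasts and the storage model. Section~\ref{s:pol} contains the optimality results and Section~\ref{s:tune} the results on tuning. Section~\ref{s:lim} compares policies and proves hardness, and Section~\ref{s:con} concludes.

\section{Rolling Forecasts}\label{s:fc}

Time runs over $t=0,\dots,T$, with $T\ge1$. Let $f_{t,j}$ be the forecast at time $t$ of the wind energy $E_j$, with $f_{t,j}=E_j$ for $j\le t$, and let $f_t=(f_{t,j})_{j=0}^T$. Forecasts evolve by
\begin{equation}\label{eq:fc}
f_t=f_{t-1}+\epsilon_t,\qquad \epsilon_{t,j}=0\ \text{ for } j<t .
\end{equation}
Unless stated otherwise, the vectors $\epsilon_1,\dots,\epsilon_T$ are independent. Their laws may differ, and the coordinates of each may be arbitrarily dependent. This includes the additive martingale model of forecast evolution \cite{HJ}, although we do not need zero means.

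We call the revisions \emph{$\delta$-bounded} if there are numbers $\delta_{t,j}$ with $|\epsilon_{t,j}|\le\delta_{t,j}$ and $\sum_t\delta_{t,j}\le\delta$ for every $j$. In that case $f_t$ lies in
\[
Q_t=\Big\{e\in\mathbb R^{T+1}:\ |e_j-f_{0,j}|\le\sum_{s\le t}\delta_{s,j}\ \text{ for all }j\Big\}.
\]
We write $e$ for a generic wind path, $\|\cdot\|$ for the maximum norm and $\med$ for the median of three numbers. The symbol $|A|$ denotes the size of a set of dates or the length of a set of prices.

\section{Energy Storage Model}\label{s:model}

We use the model of \cite{GP}. The loads $D_t\ge0$, grid prices $P^g_t$, market prices $P^m_t$ and shortage penalty $C^P$ are known. Throughout we assume $0<P^g_t\le C^P+P^m_t$, so that shedding load is never better than buying from the grid.

\medskip\noindent{\bf States and decisions.}
The state consists of the storage level $R_t\in[0,\Rm]$ and the forecast $f_t$. The decisions are nonnegative flows among wind ($w$), storage ($r$), grid ($g$) and demand ($d$), subject to
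\[
x^{wd}_t+\beta^dx^{rd}_t+x^{gd}_t\le D_t,\qquad x^{wd}_t+x^{wr}_t\le E_t^+ .
\]
The efficiencies are $\beta^c,\beta^d\in(0,1)$ and the rate limits are $\gamma^c,\gamma^d>0$. The discharge $v_t=x^{rd}_t+x^{rg}_t$ and the charge $y_t=\beta^c(x^{wr}_t+x^{gr}_t)$ must satisfy
\begin{equation}\label{eq:feas}
0\le v_t\le\min\{R_t,\gamma^d\},\qquad 0\le y_t\le\bar w:=\beta^c\gamma^c,\qquad R_{t+1}=R_t-v_t+y_t\le\Rm .
\end{equation}

\noindent{\bf Costs.}
Period $t$ costs
\[
C^PD_t-(C^P+P^m_t)(x^{wd}_t+\beta^dx^{rd}_t+x^{gd}_t)-P^g_t(\beta^dx^{rg}_t-x^{gr}_t-x^{gd}_t).
\]
For given $(v_t,y_t)$ it is best to serve the whole load. The cost then equals
$-P^m_tD_t+P^g_t(D_t+y_t/\beta^c-x^{wd}_t-x^{wr}_t-\beta^dv_t)$, and the largest possible use of wind is $\min\{E_t^+,D_t+y_t/\beta^c\}$. Up to a term that no decision affects, the cost is therefore
\begin{equation}\label{eq:cost}
c_t=b_t\,(y_t-w_t(f_t))^+-a_tv_t ,
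\end{equation}
where
\[
a_t=\beta^dP^g_t<b_t=P^g_t/\beta^c,\qquad w_t(e)=\beta^c\min\{(e_t-D_t)^+,\gamma^c\}.
\]
Thus stored energy is sold at $a_t$ and bought at $b_t$, and the first $w_t$ units of charge are free.

\medskip\noindent{\bf Objective.}
Let $F^*$ be the minimum of $\E\sum_{t=0}^Tc_t$ over all nonanticipative policies satisfying \eqref{eq:feas}. Note that \eqref{eq:feas} does not involve the wind.

\section{Designing Policies}\label{s:pol}

We first express the deterministic lookahead and the optimal policy in the same terms. We then show that they differ by a constant.

\subsection{Target curves}

Let $\bar P=\max_tb_t$. A \emph{curve} is a nonincreasing, left-continuous function $Z:(0,\bar P]\to[0,\Rm]$. We think of $Z(p)$ as the level one would choose if energy could be traded freely at price $p$. The associated convex cost is
\begin{equation}\label{eq:W}
W_Z(x)=\int_x^{\Rm}|\{p:Z(p)>s\}|\,ds .
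\end{equation}
For a random curve $Y$, its \emph{sorting} $\Sort Y$ is the curve satisfying
\[
|\{p:\Sort Y(p)>s\}|=\E\,|\{p:Y(p)>s\}|\qquad\text{for all } s .
\]
It pools the values of $Y$ over prices and outcomes and arranges them in decreasing order. Sorting is monotone and leaves deterministic curves unchanged. We define sorting within a subinterval of prices in the same way.

Let $u_t(p,e)=w_t(e)$ for $p\le b_t$ and $u_t(p,e)=\bar w$ for $p>b_t$, and set
\[
\Phi_t(z,p,e)=\min\big\{\Rm,\ (z-u_t(p,e))^++\gamma^d\,\one\{p\le a_t\}\big\}.
\]
Given a selling target $z^a$ and a buying target $z^b$ in $[0,\Rm]$, the \emph{two-target rule} discharges to the level $x$ and then charges to $R_{t+1}$, where
\begin{equation}\label{eq:rule}
x=\med\{R_t-\gamma^d,\ (z^a-w_t)^+,\ R_t\},\qquad
R_{t+1}=\min\big\{\Rm,\ \med\{x+w_t,\ z^b,\ x+\bar w\}\big\}.
\end{equation}
Target policies and recursions for the marginal value of storage are well known \cite{Sec,XKB,Gir}. The next lemma puts them in the form we need.

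\begin{lemma}\label{l:curve}
\begin{itemize}
\item[a)] Let the wind in period $t$ be $e_t$, and let the future cost be $W_Z(R_{t+1})$. Among the optimal decisions, the one with least discharge and then greatest charge is \eqref{eq:rule} with $z^a=Z(a_t)$ and $z^b=Z(b_t)$. The optimal cost is $W_Y(R_t)$ plus a constant, where $Y(p)=\Phi_t(Z(p),p,e)$.
\item[b)] For a random curve $Y$, we have $\E W_Y=W_{\Sort Y}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part b) follows from \eqref{eq:W}. For a), put $Z(0)=\Rm$. The right and left derivatives of $-W_Z$ at $x$ are $|\{Z>x\}|$ and $|\{Z\ge x\}|$. Hence, for $q\in[0,\bar P]$, the largest minimizer of $qx+W_Z(x)$ is $Z(q)$.

Consider one trade at price $q$ with limits $\ell\le0\le u$:
\[
V(x)=\min\{q(x'-x)+W_Z(x'):\ \ell\le x'-x\le u,\ 0\le x'\le\Rm\}.
\]
Its largest minimizer is $x'=\med\{x+\ell,Z(q),x+u\}$. The right derivative of $-V$ is therefore $|\{Z>x+u\}|$ if $x+u<Z(q)$, is $|\{Z>x+\ell\}|$ if $x+\ell\ge Z(q)$, and is $q$ otherwise. In each case it equals $|\{Z'>x\}|$, where
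\[
Z'(p)=\min\{\Rm,Z(p)-\ell\}\quad(p\le q),\qquad Z'(p)=(Z(p)-u)^+\quad(p>q).
\]
So $V-W_{Z'}$ is constant. Period $t$ consists of three successive trades, with $(q,\ell,u)$ equal to $(a_t,-\gamma^d,0)$, $(0,0,w_t)$ and $(b_t,0,\bar w-w_t)$. Composing their curves backward gives $\Phi_t$. Composing their largest minimizers forward gives \eqref{eq:rule}.
\end{proof}

Define two families of curves by $Z^D_T=Z^*_T=0$ and
\begin{align}
Z^D_{t-1}(p,e)&=\Phi_t\big(Z^D_t(p,e),p,e\big),\label{eq:ZD}\\
Z^*_{t-1}(\cdot,e)&=\Sort\big[\Phi_t\big(Z^*_t(\cdot,e+\epsilon_t),\cdot,e+\epsilon_t\big)\big].\label{eq:Zs}
\end{align}
By Lemma~\ref{l:curve} and Bellman's equation, the rule \eqref{eq:rule} with targets $Z^*_t(a_t,f_t)$ and $Z^*_t(b_t,f_t)$ is optimal. The deterministic lookahead solves the linear program over periods $t,\dots,T$ with wind path $f_t$ and implements its first decision. It is the same rule with $Z^D_t$ in place of $Z^*_t$. We always break ties in a lookahead as in Lemma~\ref{l:curve}.

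\subsection{The parametric cost function approximation}

Following \cite{GP}, we modify only the future wind constraints of the lookahead. With shift $\vartheta$, they become
\begin{equation}\label{eq:shift}
\tilde x^{wr}_{t,j}+\tilde x^{wd}_{t,j}\le(f_{t,j}+\vartheta)^+,\qquad j>t .
\end{equation}
The policy has parameters $\theta=(\theta^a_t,\theta^b_t)_{t=0}^T$. At time $t$ it solves the lookahead with shift $\theta^a_t$ and fixes the current discharge. It then solves the lookahead with shift $\theta^b_t$ to obtain the remaining decisions. If the two shifts agree, one linear program is enough. By Lemma~\ref{l:curve}, this policy is \eqref{eq:rule} with
\begin{equation}\label{eq:cfa}
z^a=Z^D_t(a_t,f_t+\theta^a_t\one),\qquad z^b=Z^D_t(b_t,f_t+\theta^b_t\one).
\end{equation}
We denote its expected cost by $F(\theta)$.

The prices $a_t,b_t$ cut $(0,\bar P]$ into at most $2T+2$ intervals, open on the left, which we call \emph{price classes}. The function $Z^D_t(p,\cdot)$ depends only on the class of $p$ and on $e_{t+1},\dots,e_T$. It is continuous, piecewise affine and nonincreasing.

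Let $r=r(f_0)$ be the largest number such that $w_1,\dots,w_T$ and all the $Z^D_t(p,\cdot)$ are affine on the cube $Q=\{e:\|e-f_0\|\le r\}$. This radius depends only on the deterministic problem. It is positive for every $f_0$ outside finitely many hyperplanes. Write $\bar Z_t(p)=Z^D_t(p,f_0)$.

\begin{lemma}\label{l:det}
Suppose $r>0$. There are sets $I_t(p)\subseteq\{t+1,\dots,T\}$ with the following properties.
\begin{itemize}
\item[a)] On $Q$ we have $Z^D_t(p,e)=\bar Z_t(p)-\beta^c\sum_{j\in I_t(p)}(e_j-f_{0,j})$. The set $I_{t-1}(p)$ is either empty or contains $I_t(p)$.
\item[b)] If $\|e-f_0\|\le r/2$ and $|m|\le\beta^c|I_t(p)|\,r/2$, then
\[
\Phi_t\big(Z^D_t(p,e)+m,p,e\big)=Z^D_{t-1}(p,e)+m\,\one\{I_{t-1}(p)\ne\emptyset\}.
\]
\item[c)] If $p<p'$ and $I_t(p)\ne I_t(p')$, then $\bar Z_t(p)-\bar Z_t(p')\ge\beta^cr$.
\end{itemize}
\end{lemma}

\begin{proof}
We argue backward from $I_T(p)=\emptyset$. Write
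\begin{equation}\label{eq:g}
Z^D_{t-1}(p,\cdot)=\psi\circ g,\qquad g=Z^D_t(p,\cdot)-u_t(p,\cdot),\qquad \psi(s)=\min\{\Rm,s^++\gamma^d\one\{p\le a_t\}\}.
\end{equation}
On $Q$, the function $g$ is affine with gradient $-\beta^c\one_I$, where $I$ is $I_t(p)$ or $I_t(p)\cup\{t\}$. If $I$ is empty, take $I_{t-1}(p)=\emptyset$; in b) we then have $m=0$.

Otherwise $g(Q)$ is the interval with center $g(f_0)$ and half-length $\beta^c|I|r$. Since $\psi\circ g$ is affine on $Q$, the function $\psi$ is affine on this interval, with slope $0$ or $1$. Take $I_{t-1}(p)=\emptyset$ in the first case and $I_{t-1}(p)=I$ in the second. This proves a). It also proves b), because $g(e)+m\in g(Q)$.

For c), the affine function $Z^D_t(p,\cdot)-Z^D_t(p',\cdot)$ is nonnegative on $Q$ and has a partial derivative equal to $\pm\beta^c$. Its value at the center is thus at least $\beta^cr$.
\end{proof}

Let $K=\max\{1,\max_{t,p}|I_t(p)|\}\le T$. This counts the dates on which a single target depends. A \emph{block} at time $t$ is a maximal interval of prices on which $I_t(\cdot)$ is constant. We call $m:(0,\bar P]\to\mathbb R$ a \emph{reserve at time $t$} if $Z^D_t(\cdot,e)+m$ is a curve for every $e\in Q_t$ and
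\[
|m(p)|\le M_t(p):=\beta^c\sum_{j\in I_t(p)}\ \sum_{s>t}\delta_{s,j}\qquad\text{for all }p .
\]

The next lemma is the main step. Targets that depend differently on the forecast are too far apart to be mixed by sorting. Targets that depend on it in the same way move together, so the forecast does not affect their order.

\begin{lemma}\label{l:inv}
Let $r>0$, let the revisions be $\delta$-bounded with $2K\delta\le r$, and let $m$ be a reserve at time $t\ge1$. There is a reserve $m'$ at time $t-1$ such that, for every $e\in Q_{t-1}$,
\[
\Sort\big[\Phi_t\big(Z^D_t(\cdot,e+\epsilon_t)+m,\cdot,e+\epsilon_t\big)\big]=Z^D_{t-1}(\cdot,e)+m' .
\]
On a block at time $t-1$ with set $I$, we have $m'=0$ if $I$ is empty. Otherwise $\bar Z_{t-1}+m'$ is the sorting, within that block, of
\begin{equation}\label{eq:scalar}
\bar Z_{t-1}(p)+m(p)-\beta^c\sum_{j\in I}\epsilon_{t,j}.
\end{equation}
\end{lemma}

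\begin{proof}
Let $Y$ be the random curve inside the brackets. Since $e+\epsilon_t\in Q_t$ and $\delta\le r/2$, parts a) and b) of Lemma~\ref{l:det} give
\begin{equation}\label{eq:Y}
Y(p)=\bar Z_{t-1}(p)+\zeta(p)-\beta^c\sum_{j\in I_{t-1}(p)}(e_j-f_{0,j}),
\end{equation}
where
\[
\zeta(p)=m(p)\one\{I_{t-1}(p)\ne\emptyset\}-\beta^c\sum_{j\in I_{t-1}(p)}\epsilon_{t,j}.
\]
The random function $\zeta$ does not depend on $e$. By the inclusion in Lemma~\ref{l:det}a), $|\zeta(p)|\le M_{t-1}(p)$. Together with $e\in Q_{t-1}$, this yields
\[
|Y(p)-\bar Z_{t-1}(p)|\le\beta^cK\delta\le\beta^cr/2 .
\]
By Lemma~\ref{l:det}c), $\bar Z_{t-1}$ drops by at least $\beta^cr$ from each block to the next. Every possible value of $Y$ on one block is therefore at least every possible value on a later block. Hence $\Sort Y$ is obtained by sorting each block separately.

Within a block, the last term of \eqref{eq:Y} is a constant, and adding a constant commutes with sorting. Thus $\Sort Y=Z^D_{t-1}(\cdot,e)+m'$, where $\bar Z_{t-1}+m'$ is the blockwise sorting of $\bar Z_{t-1}+\zeta$. Finally, $M_{t-1}$ is constant on each block, so monotonicity of sorting gives $|m'|\le M_{t-1}$.
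\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $r=r(f_0)>0$, which holds for almost every $f_0$, and let the revisions be $\delta$-bounded with $\delta\le r/(2K)$. There are reserves $m_t$ such that
\begin{equation}\label{eq:main}
Z^*_t(p,e)=Z^D_t(p,e)+m_t(p)\qquad\text{for all }t,\ p\text{ and }e\in Q_t .
\end{equation}
Moreover, there is $\theta^*\in[-\delta,\delta]^{2T+2}$ for which the CFA takes an optimal decision at every time $t$, every storage level and every forecast in $Q_t$. In particular,
\[
F(\theta^*)=F^* .
\]
\end{theorem}

\begin{proof}
Start from $m_T=0$ and apply Lemma~\ref{l:inv} to \eqref{eq:Zs}. This gives \eqref{eq:main}. Set
\begin{equation}\label{eq:theta}
\theta^{*a}_t=-\frac{m_t(a_t)}{\beta^c|I_t(a_t)|},\qquad \theta^{*b}_t=-\frac{m_t(b_t)}{\beta^c|I_t(b_t)|}.
\end{equation}
If one of these sets is empty, its reserve vanishes and we take the shift to be zero. The bound $|m_t|\le M_t$ shows that each shift is at most $\delta$ in absolute value. The shifted forecasts in \eqref{eq:cfa} are then within $2\delta\le r$ of $f_0$. By Lemma~\ref{l:det}a), the targets \eqref{eq:cfa} equal $Z^D_t(p,f_t)+m_t(p)$ at $p=a_t$ and $p=b_t$. By \eqref{eq:main}, these are the optimal targets.
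\end{proof}

Three remarks are in order. First, prices may be tied, and the linear programs may be degenerate or have many solutions. Second, the horizon affects the threshold only through $r$ and $K$. Third, the proofs apply unchanged if the terminal curve is any constant in $[0,\Rm]$. The same is true of the next result, which shows that the threshold is typically no smaller than an inverse polynomial.

\begin{proposition}\label{p:rad}
Let $f_0$ be random, and suppose that each of $f_{0,1},\dots,f_{0,T}$ has conditional density at most $\kappa$ given the others. Then $\Pr(r(f_0)<x)\le20\kappa T^4x$ for all $x>0$.
\end{proposition}

\begin{proof}
Consider the cube of half-width $x$ about $f_0$. The probability that some $w_t$ is not affine on it is at most $4\kappa Tx$. If all are affine and $r<x$, take the largest $t$ for which some $Z^D_{t-1}(p,\cdot)$ is not affine on it. The function $g$ in \eqref{eq:g} is then affine on the cube, with slope $-\beta^c$ in some coordinate $j$. Also, $g(f_0)$ is within $\beta^cTx$ of a kink of $\psi$.

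Fix $t$, the price class, the kink, $j$ and the other coordinates. Since $g$ is monotone in $e_j$, the values of $e_j$ with these two properties have total length at most $2Tx$. There are at most $T\cdot4T\cdot2\cdot T$ choices, which contribute at most $16\kappa T^4x$.
\end{proof}

When consecutive prices differ by less than the round-trip loss, one linear program with one parameter is enough.

\begin{corollary}\label{c:one}
Fix $R_0$ and $f_0$ with $r(f_0)>0$. Suppose that for every $t<T$,
\[
\beta^c\beta^d\le P^g_{t+1}/P^g_t<1/(\beta^c\beta^d),\qquad f_{0,t+1}<D_{t+1}+\gamma^c .
\]
Then, for $\delta$-bounded revisions with $\delta$ small enough, $F(\theta)=F^*$ for some $\theta$ with $\theta^a_t=\theta^b_t$ for all $t$.
\end{corollary}

\begin{proof}
If $I_t(a_t)$ and $I_t(b_t)$ are both empty, the shifts \eqref{eq:theta} already agree. Otherwise we claim that $\bar Z_t(a_t)>\bar Z_t(b_t)$. If the sets differ, this is Lemma~\ref{l:det}c). If they agree and are nonempty, $\psi$ has slope one at both prices, so
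\[
\bar Z_t(p)=\bar Z_{t+1}(p)-u_{t+1}(p,f_0)+\gamma^d\one\{p\le a_{t+1}\},\qquad p\in\{a_t,b_t\}.
\]
All three terms are nonincreasing in $p$. By hypothesis, $a_{t+1}$ or $b_{t+1}$ lies in $[a_t,b_t)$, and $w_{t+1}(f_0)<\bar w$. One term therefore decreases strictly, which proves the claim.

Let $\bar R_t$ be the trajectory of the untuned lookahead on the path $f_0$. The rule \eqref{eq:rule} is Lipschitz, so the trajectory under $\theta^*$ stays within $O(\delta)$ of $\bar R_t$. If $\bar R_t+w_t(f_0)<\bar Z_t(a_t)$, then for small $\delta$ no shift in $[-\delta,\delta]$ causes a discharge. We may replace $\theta^{*a}_t$ by $\theta^{*b}_t$. Otherwise $x+w_t\ge\min\{R_t+w_t,z^a\}>z^b$ for all such shifts, so nothing is bought. We may then replace $\theta^{*b}_t$ by $\theta^{*a}_t$. Neither replacement changes a decision.
\end{proof}

We next allow unbounded revisions, including those proportional to the forecast as in \cite{GP}.

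\begin{corollary}\label{c:gauss}
Let $r=r(f_0)>0$, and suppose that only the dates $t\le j<t+H$ are revised at time $t$.
\begin{itemize}
\item[a)] If each $\epsilon_{t,j}$ is centered Gaussian with variance at most $\sigma^2$, then for some $\theta$,
\[
F(\theta)-F^*\le4\Lambda TH\exp\Big(-\frac{r^2}{8K^2H^2\sigma^2}\Big),\qquad \Lambda=(T+1)\bar P(\bar w+\gamma^d).
\]
\item[b)] Suppose instead that $f_{t,j}=f_{t-1,j}(1+\rho\,\xi_{t,j})$, where the vectors $\xi_t$ are independent with standard normal coordinates. Replace each shift in \eqref{eq:shift} by a multiplier of the forecast. Then suitable multipliers give a gap of $O(\rho^2\log(1/\rho))$ as $\rho\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), clip each revision at $\pm r/(2KH)$ and let $\theta$ be optimal for the clipped model. The two models differ with probability at most $q=2TH\exp(-r^2/(8K^2H^2\sigma^2))$, and total costs lie in an interval of length $\Lambda$. The costs of $\theta$ in the two models thus differ by at most $\Lambda q$. Since \eqref{eq:feas} does not involve the wind, an optimal policy for the Gaussian model can be run in the clipped model. Its extra information is independent of future revisions, so it cannot beat the optimum there. The clipped optimum is therefore at most $F^*+\Lambda q$.

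For b), compare with the additive model whose revisions are $\rho f_{0,j}\xi_{t,j}$, with $\xi_{t,j}$ clipped at $\pm2\sqrt{\log(1/\rho)}$. It is $\delta$-bounded with $\delta=\Theta(\rho\sqrt{\log(1/\rho)})$. Outside an event of probability $O(\rho^2)$, the two forecast processes differ by $O(\delta^2)$. Replace a shift $\vartheta$ from \eqref{eq:theta}, with set $I$, by the multiplier $1+\vartheta|I|/\sum_{j\in I}f_{0,j}$, or by $1$ if $I$ is empty. This is well defined because $f_{0,j}>D_j\ge0$ on $I$. By Lemma~\ref{l:det}a), the target changes by $O(\delta^2)$. The rule and the costs are Lipschitz, so the comparison in a) gives a gap of $O(\delta^2)$.
\end{proof}

If loads, capacities, rates and $f_0$ are multiplied by $n$ and $\sigma$ by $\sqrt n$, then $r$ is multiplied by $n$. The bound in a) then becomes $e^{-\Omega(n)}$.

\subsection{Large errors at long lead times}

Wind forecasts for distant dates are poor. We now let their revisions be arbitrary, and we truncate the lookahead after $H$ periods, with $H$ even. We assume only that the short-lead revisions $(\epsilon_{t,j})_{t\le j<t+H}$ are independent of the history before $t$ and are $\delta$-bounded, with $\delta>0$.

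The \emph{window problem} at time $t$ covers the periods $t,\dots,\min\{t+H,T\}$ and has initial forecast $f_t$. The \emph{rolling CFA} applies \eqref{eq:shift} to this window. It uses the shifts \eqref{eq:theta} of the window problem if the radius of that problem is at least $2H\delta$, and zero shifts otherwise. Its parameters are thus recomputed as the forecast moves.

A truncated lookahead needs a forecast horizon, beyond which the data do not affect the current decision \cite{CFGZ,Prat}. We say that periods $s,\dots,s'$ \emph{reset} on a path $e$ if, for every $p$, the map $\Phi_s(\cdot,p,e)\circ\dots\circ\Phi_{s'}(\cdot,p,e)$ is constant on $[0,\Rm]$. For example, this holds on every path if $\bar w,\gamma^d\ge\Rm$ and $a_i\ge b_j$ for two of these periods. Let $A_t$ be the event that both halves of $\{t+1,\dots,t+H\}$ reset on every path within $\delta$ of $f_t$. If $t+H\ge T$, let $A_t$ be the sure event.

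\begin{theorem}\label{th:long}
Suppose that, for every $t$, $\Pr(A_t)\ge1-q$ and each forecast $f_{t,j}$ with $t<j\le\min\{t+H,T\}$ has conditional density at most $\kappa$ given the other such forecasts. Then the expected cost $F^{\rm roll}$ of the rolling CFA satisfies
\[
\frac{F^{\rm roll}-F^*}{T+1}\le640\,\bar P\kappa H^6\delta^2+4\bar P\Rm q .
\]
Here both costs are also averaged over $f_0$.
\end{theorem}

\begin{proof}
The optimal curves $Z^*_t$ now depend on the history, and \eqref{eq:Zs} holds with conditional sorting. The gap is the sum over $t$ of the expected loss from using our decision at $t$ and acting optimally afterward. If both targets are off by at most $\eta$, then $v_t$, $y_t$ and $R_{t+1}$ are off by at most $\eta$, $2\eta$ and $\eta$. The loss is then at most $4\bar P\eta$. In particular, it never exceeds $4\bar P\Rm$.

Fix $t$ with $t+H<T$. Let $Z^0_t$ and $Z^1_t$ be the optimal curves of the window problem with terminal curves $0$ and $\Rm$. Monotonicity of $\Phi_s$ and $\Sort$ gives $Z^0_t\le Z^*_t\le Z^1_t$. It also places each $Z^i_t$ between the deterministic curves of its window problem on the paths $f_t\pm\delta\one$. These bounds differ by at most $2H\delta$, and on $A_t$ they are the same for $i=0,1$. Our targets also lie between them. Hence the loss on $A_t$ is at most $8\bar PH\delta$.

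Suppose that $A_t$ holds and both window problems have radius at least $2H\delta$. Let $\tau=t+H/2$. Since the second half resets, the two problems have the same $\bar Z_s$ and $I_s$ for $t\le s\le\tau$. We claim that their reserves at time $s$ agree wherever $I_s(p)\subseteq\{s+1,\dots,\tau\}$. This is clear when the set is empty, which covers $s=\tau$. If a block at time $s-1$ has a nonempty set of this kind, then $I_s(p)\subseteq I_{s-1}(p)$ throughout the block. The claim passes from $s$ to $s-1$ by \eqref{eq:scalar}.

Since the first half resets, $I_t(p)\subseteq\{t+1,\dots,\tau\}$ for every $p$. Thus $Z^0_t=Z^1_t=Z^*_t$, and our decision is exactly optimal. By Proposition~\ref{p:rad}, one of the two radii is below $2H\delta$ with probability at most $80\kappa H^5\delta$. This proves the bound for period $t$. If $t+H\ge T$, the window problem is the true problem and the same estimates apply directly.
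\end{proof}

\subsection{Several storage devices}

The removal of the forecast from the state is not special to one battery. Let $R_t\in\mathbb R^k$, with $R_0$ given and $(R_t,R_{t+1})$ restricted to a polytope $X_t$. Assume that every feasible partial trajectory can be completed. Let period $t$ cost $g_t(R_t,R_{t+1},e_t)$, a maximum of finitely many affine functions, where $e_t$ may be a vector. This covers networks in which imbalances can be settled at a finite price. Forecasts follow \eqref{eq:fc}, with independent revisions.

\begin{theorem}\label{th:multi}
Let $U$ be an open set of paths $e$ on which the deterministic problem has a unique optimal trajectory $\hat R(e)$. For almost every $f_0\in U$ there is $\delta_0>0$ such that, for $\delta_0$-bounded revisions, an optimal policy has the form
\[
R_{t+1}=\hat R_{t+1}(f_t)+\pi_t\big(R_t-\hat R_t(f_t)\big).
\]
The maps $\pi_t$ solve a dynamic program with state in $\mathbb R^k$ and independent noise.
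\end{theorem}

\begin{proof}
The map $\hat R$ is piecewise affine. So are the slacks, along $\hat R(e)$, of the constraints and of the affine pieces of each $g_t$. Near almost every $f_0$ all these functions are affine, and each slack is either identically zero or positive. Let $L_t$ be the linear part of $\hat R_t$.

There are then $\eta>0$ and polyhedral functions $h_t$, not depending on $e$, with the following property. For $e$ near $f_0$ and $\|s\|,\|z\|\le\eta$, moving from $\hat R_t(e)+s$ to $\hat R_{t+1}(e)+z$ costs $h_t(s,z)$ more than it does when $s=z=0$. Infeasible moves have $h_t=+\infty$. Put $s_t=R_t-\hat R_t(f_t)$ and $z_t=R_{t+1}-\hat R_{t+1}(f_t)$. Among policies with $\|s_t\|,\|z_t\|\le\eta$, the problem is, up to a constant,
\[
\min\ \E\sum_th_t(s_t,z_t)\qquad\text{subject to}\qquad s_0=0,\quad s_{t+1}=z_t-L_{t+1}\epsilon_{t+1}.
\]
This finite-horizon problem has compact action sets, continuous transitions and lower semicontinuous costs bounded below. It therefore has an optimal Markov policy $z_t=\pi_t(s_t)$ \cite[Chapter 8]{BS}.

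It remains to justify the restriction. Costs are Lipschitz in $e$ and feasibility does not depend on $e$. The true value functions are hence uniformly within $O(\delta_0)$ of the deterministic ones at $f_0$. Every trajectory of the Bellman optimal policy is thus $O(\delta_0)$-optimal for that deterministic problem. By uniqueness and compactness, it satisfies $\|s_t\|,\|z_t\|\le\eta$ when $\delta_0$ is small.
\end{proof}

\section{The Search for the Parameters}\label{s:tune}

We return to one battery and to the assumptions of Theorem~\ref{th:main}. We first show that no barrier separates any parameter vector from the optimum. Backward arguments of this kind are familiar for base-stock policies \cite{KT,BR}. They apply here because the class contains an optimal policy.

\begin{proposition}\label{p:land}
Every $\theta\in\mathbb R^{2T+2}$ is joined to $\theta^*$ by a path of at most $2T+2$ segments along which $F$ is nonincreasing. Hence all sublevel sets of $F$ are connected, and every strict local minimizer is globally optimal.
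\end{proposition}

\begin{proof}
For $t=T,\dots,0$, move first $\theta^b_t$ and then $\theta^a_t$ to its value in $\theta^*$. During each move, earlier decisions are unaffected and all later decisions are optimal. The conditional cost is therefore a convex function of the level being chosen, which is $R_{t+1}$ or $x$ in \eqref{eq:rule}. That level is monotone in the shift, and it ends at a minimizer.
\end{proof}

The function $F$ can have flat regions, so this does not by itself ensure convergence of a gradient method. The scalar recursion \eqref{eq:scalar} gives a direct method instead.

\medskip\noindent{\bf Algorithm 1 (sorting and averaging).}
\begin{enumerate}
\item Compute $\bar Z_t$ and $I_t$ from \eqref{eq:ZD}, and split each price class into $N$ equal cells. Simulate $N$ independent forecast paths. Set $\hat m_T=0$.
\item For $t=T,\dots,1$, apply the blockwise update of Lemma~\ref{l:inv} to $\hat m_t$, using the empirical law of $\epsilon_t$. Average the result over each cell to obtain $\hat m_{t-1}$.
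\item Return the shifts $\hat\theta$ given by \eqref{eq:theta} with $\hat m_t$ in place of $m_t$.
\end{enumerate}
Each iteration sorts $O(TN^2)$ weighted numbers. No linear program is solved during tuning.

\begin{theorem}\label{th:tune}
Under the assumptions of Theorem~\ref{th:main},
\[
\E F(\hat\theta)-F^*\le\frac{3\,T\bar PK\delta}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
The empirical laws obey the same bounds as the true ones. Averaging over cells preserves curves, and $Z^D_t$ and $M_t$ are constant on cells. By Lemma~\ref{l:inv}, every $\hat m_t$ is a reserve.

Let $m'$ and $\tilde m$ be the updates of $\hat m_t$ under the true and empirical laws, and put $\eta_t=\int|m'-\hat m_{t-1}|\,dp$. The samples of $\epsilon_t$ are independent of $\hat m_t$. Let $Y$ be as in \eqref{eq:Y}, with $e=f_0$ and $m=\hat m_t$. Computing the area between two curves along the other axis gives
\[
\int|m'-\tilde m|\,dp\le\iint\big|\Pr(Y(p)>s)-\widehat\Pr(Y(p)>s)\big|\,ds\,dp .
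\]
The integrand has mean at most $1/(2\sqrt N)$ and vanishes unless $|s-\bar Z_{t-1}(p)|\le K\delta$. The left side thus has mean at most $\bar PK\delta/\sqrt N$. On each price class, $\tilde m$ is monotone and varies by at most $2K\delta$, so averaging adds at most $2\bar PK\delta/N$. Hence $\E\eta_t\le3\bar PK\delta/\sqrt N$.

Now fix the samples. Let $\hat W_t(\cdot,e)$ be the cost \eqref{eq:W} of the curve $Z^D_t(\cdot,e)+\hat m_t$. Let $\hat V_t(x,e)$ be the minimum of $c_t+\hat W_t(R_{t+1},e)$ starting from $R_t=x$. Every policy satisfies $c_t\ge\hat V_t(R_t,f_t)-\hat W_t(R_{t+1},f_t)$. The CFA with shifts $\hat\theta$ attains equality, as in the proof of Theorem~\ref{th:main}. Summing gives
\[
\E\sum_tc_t\ge\hat V_0(R_0,f_0)+\sum_{t=1}^T\E\,\Delta_t(R_t,f_{t-1}),\qquad
\Delta_t(x,e)=\E\hat V_t(x,e+\epsilon_t)-\hat W_{t-1}(x,e),
\]
again with equality for $\hat\theta$. By Lemmas~\ref{l:curve} and~\ref{l:inv}, the total variation of $\Delta_t(\cdot,e)$ is the area between two curves that differ by $m'-\hat m_{t-1}$. This area is $\eta_t$. The forecasts do not depend on the policy, so comparison with an optimal policy gives $F(\hat\theta)-F^*\le\sum_t\eta_t$.
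\end{proof}

\section{Comparisons and Limits}\label{s:lim}

We first show that tuning matters within the range of Theorem~\ref{th:main}. Take $T=3$, $R_0=0$, $\gamma^d=2$, $\bar w=\Rm=10$ and $a_t=b_t/2$. Let $b_0=1$, $b_1=1+\alpha$ with $0<\alpha<1/3$, and $a_2=a_3=4$. Wind is strictly below the load except in period $2$, where $w_2=1+\rho\xi$. The fair sign $\xi$ is revealed by the forecast at time $1$. Recursion \eqref{eq:ZD} shows that $r(f_0)>0$.

The last two periods can use $X=3-\rho\xi$ stored units. A policy that buys $z\in[3-\rho,3+\rho]$ at time $0$ and then acts optimally exceeds the perfect-information cost by
\[
\alpha\,\E(X-z)^++\tfrac{1-\alpha}2\,\E(z-X)^+ .
\]
A dynamic program with a fixed forecast assumes that $\xi$ is learned only in period $2$. It values the last $2\rho$ units at $2$ each at the end of period $1$, and so buys them at time $0$. For small $\rho$ we obtain the following.
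\begin{center}
\begin{tabular}{lcc}
\hline
Policy & Purchase $z$ & Excess cost\\
\hline
Tuned CFA (optimal) & $3-\rho$ & $\alpha\rho$\\
Untuned lookahead & $3$ & $(1+\alpha)\rho/4$\\
Fixed-forecast dynamic program, re-solved each period & $3+\rho$ & $(1-\alpha)\rho/2$\\
\hline
\end{tabular}
\end{center}
Both alternatives lose at first order in $\rho$. As $\alpha\to0$, their excess costs are arbitrarily large multiples of the optimal one.

We next show that small errors alone do not make the problem easy. Exact inventory control with independent demands is known to be \#P-hard \cite{Hal}. With rolling forecasts, repeated sorting can evaluate quantified formulas.

\begin{theorem}\label{th:hard}
Fix a rational $\eta\in(0,1/4]$. It is PSPACE-hard to decide whether the optimal first discharge is $0$ or $\eta$. This holds for one battery with $\gamma^d=1$ and independent, centered, two-point revisions that are $6\eta$-bounded.
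\end{theorem}

\begin{proof}
Deciding a 3-CNF formula with alternately quantified variables $\xi_1,\dots,\xi_n$ is PSPACE-complete \cite{SM}. List all $L=O(n^3)$ clauses with three literals. Let $\sigma_j=1$ if clause $j$ occurs in the formula, and $\sigma_j=0$ otherwise. Put $\ell_0=0$ and
\[
\ell_j=\eta\,(\sigma_j-\text{number of true literals in clause }j).
\]
Let $G_i(\xi_1,\dots,\xi_i)$ be $1$ if the formula is false once these variables are fixed, and $0$ otherwise. Then $\max_{0\le j\le L}\ell_j=\eta G_n$.

Take $T=n+L+1$, $\beta^c=\beta^d=1/2$, $\bar w=2$ and $\Rm=n+3$. Thus $b_t=4a_t$. Set $a_t=1$ for $t\ge n$. Choose the wind so that $w_{n+j}=1-\ell_j+\ell_{j-1}\in[0,2]$ for $1\le j\le L$, and $w_t=0$ in all other periods. The fair bit $\xi_i$ is revealed at time $i$, and forecasts are conditional means. The wind is affine in the bits, so the revisions have the stated properties.

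All wind is known at time $n$. For $p\le1$, backward induction gives $Z^*_{n+j}(p)=1+\max_{i\ge j}(\ell_i-\ell_j)$, and for $p>1$ these curves vanish. In particular, $Z^*_n=1+\eta G_n$ on $(0,1]$. Write $Y_i(p)=\Phi_i(Z^*_i(p),p,f_i)$. We construct intervals $J_i$ and integers $\lambda_i$ such that
\begin{equation}\label{eq:inv}
Y_i=\lambda_i+\eta G_i\ \text{ on }J_i,\qquad Y_i\ge\lambda_i+\eta\ \text{ to its left},\qquad Y_i\le\lambda_i\ \text{ to its right}.
\end{equation}
This holds for $J_n=(0,1]$ and $\lambda_n=2$.

Given \eqref{eq:inv}, sorting over $\xi_i$ preserves the two inequalities. It yields $Z^*_{i-1}=\lambda_i+\eta\max_{\xi_i}G_i$ on the left half of $J_i$ and $Z^*_{i-1}=\lambda_i+\eta\min_{\xi_i}G_i$ on the right half. Let $J_{i-1}$ be the left half if $\xi_i$ is universal, and the right half otherwise. Then $Z^*_{i-1}=\lambda_i+\eta G_{i-1}$ on $J_{i-1}$.

For $i\ge2$, let $a_{i-1}$ be the midpoint of $J_i$, so that $b_{i-1}$ lies to the right of $J_i$. The map $\Phi_{i-1}$ adds $1$ at prices up to the midpoint, fixes the curve on the rest of $J_i$, and does not raise it further right. The capacity is never reached. Hence \eqref{eq:inv} holds at $i-1$, with $\lambda_{i-1}=\lambda_i+1$ if $\xi_i$ is universal and $\lambda_{i-1}=\lambda_i$ otherwise.

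Finally, let $a_0$ be the midpoint of $J_0$ and let $R_0=\lambda_1+\eta$. The curve $Z^*_0$ equals $\lambda_1+\eta G_0$ near $a_0$, so the optimal discharge is unique and equals $\eta(1-G_0)$. All prices have $O(n)$ bits.
\end{proof}

The prices in this construction are exponentially close together. The theorem therefore concerns optimal decisions, as Theorem~\ref{th:main} does, and it does not rule out approximating the optimal cost.

\section{Conclusion}\label{s:con}

For almost every initial forecast, and errors below an explicit threshold, the optimal storage policy is a deterministic lookahead with two tuned shifts per period. The linear program accounts for all dependence on the forecast, and a scalar recursion accounts for the value of waiting for revisions. This gives a rigorous basis for the approach of \cite{GP}. It also suggests indexing the parameters by decision time and by direction of trade. How much the best shifts lose when short-lead errors are large remains open.

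\end{document}
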